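# Optimal Complexity and Sequential Convergence of a Randomized Primal-Dual Coordinate Method for Linearly Constrained Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonconvex randomized primal-dual coordinate method (N-RPDC) updates one of $N$ blocks per iteration. Its known complexity bound is cubic in $N$ and quartic in an error bound constant $\kappa$, and convergence of its iterates has remained open. We show that the same iteration, with different constant step sizes, reaches an $\varepsilon$-stationary point in $O(N\kappa aL\Delta/\varepsilon^2)$ steps. Here $a$ is the largest norm of a block of the constraint matrix, $L$ bounds the curvature, and $\Delta$ is the initial gap. This is optimal among zero-respecting block methods, with no logarithmic loss. The method has no momentum. Its acceleration comes from its auxiliary variable, whose removal costs another factor $\kappa a$. For semialgebraic problems, we further prove that the primal-dual sequence almost surely has finite length and converges to a KKT point. Finally, we show that the required error bound holds globally for every coordinate-separable weakly convex regularizer.

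## 1 Introduction

We study the problem

$$\min_{x\in\mathbb X}\ f(x)+g(x)\qquad\text{s.t.}\qquad Ax-b=0,\tag{P}$$

where $0\ne A=(A_1,\dots,A_N)\in\mathbb R^{n\times d}$, under the following *assumptions*. The gradient of $f$ is $L_f$-Lipschitz. The function $g(x)=\sum_i g_i(x_i)$ is real-valued and $\rho_g$-weakly convex. The set $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_N$ is closed and convex, but may be unbounded. The optimal value $F^*$ is finite. We write

$$h_i=g_i+\mathcal I_{\mathbb X_i},\qquad h=\sum_i h_i,\qquad F=f+h,\qquad a=\max_i\|A_i\|,$$

and fix a positive $L\ge L_f+\rho_g$.

**Motivations.** N-RPDC was proposed for (P) by Anonymous, whose manuscript we call the source paper. Two questions remain. Do its cheap iterations lead to a small total cost? Do its iterates converge? Both are unanswered even for the two problems in that paper's experiments.

*Application 1: Indefinite kernel SVM.* Here $f$ is an indefinite quadratic, $\mathbb X$ is a box, and $A$ is one row of labels $\pm1$.

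*Application 2: Sum-to-zero regression with a SCAD penalty.* Here $f$ is a least-squares loss, $g$ is piecewise quadratic, $\mathbb X$ is a box, and $A$ is one row of ones.

With single-coordinate updates, the source paper's bound for these problems has the factor $d^5$. Ours has the factor $d$, as for coordinate descent without the constraint.

**Related works.** *Methods based on an error bound.* Zhang & Luo (2020a;b) combine the auxiliary variable of Bertsekas (1979) with a dual error bound and obtain $O(\varepsilon^{-2})$ full iterations on polyhedra. Their auxiliary variable moves at a rate of order at most $(\kappa\|A\|)^{-2}$ per pass. Ours moves at rate $(\kappa a)^{-1}$. The source paper extends their analysis to random blocks and nonsmooth $g$. Expanding the constants in its Theorem 4.3, which concerns the KKT residual after a full step, gives a factor of at least $N^3(L\kappa\|A\|)^4$.

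*Other nonconvex methods.* Lin et al. (2026) prove $O(\varepsilon^{-2})$ complexity for ADMM with a sufficiently large fixed penalty under a subtransversality condition. Without an error bound, Li et al. (2026) obtain $O(\varepsilon^{-5/2})$ for a related composite model. Sun & Hong (2019) and Liu et al. (2023) give lower bounds linear in a matrix condition number. They match these, up to logarithms, by methods with inner loops, for consensus problems and for a class of affinely constrained composite problems, respectively.

*Sequential convergence.* Almost sure convergence of primal-dual coordinate iterates is known for convex problems (Fercoq & Bianchi, 2019). Stochastic Łojasiewicz arguments have been developed by Chouzenoux et al. (2023) and, for random block updates without coupling constraints, by Yang (2026). We know of no such result for (P).

**Main contributions.**

1. N-RPDC needs $O(N\kappa aL\Delta/\varepsilon^2)$ iterations (Theorem 4.1), and this is optimal (Theorem 5.1).
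2. Its iterates converge almost surely on compact semialgebraic problems with $b\in\operatorname{int}A\mathbb X$ (Theorem 4.2).
3. For coordinate-separable problems, $\kappa$ depends only on $A$ (Proposition 3.1). For this class, that answers the question in Remark 4.2 of the source paper.
4. Without the auxiliary variable, the method is quadratically slower in the condition number (Proposition 5.1).

The main tool is a Lyapunov function built on a moving average of the primal-dual iterates. The algorithm never computes this average.

**Notations.** Norms are Euclidean or spectral. The Lagrangian is $\mathcal L(x,p)=F(x)+\langle p,Ax-b\rangle$, and a KKT point is a zero of $\partial\mathcal L$. We write $\mathbb E_k$ for expectation conditional on the history before iteration $k$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants unless stated otherwise.

## 2 Auxiliary Problem and Step Sizes

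### 2.1 The Auxiliary Problem and the Stationarity Measure

Set $\sigma=16L$ and define

$$\nu(z)=\min_{Ax=b}\Big\{F(x)+\frac\sigma2\|x-z\|^2\Big\},\qquad x(z,p)=\arg\min_x\Big\{\mathcal L(x,p)+\frac\sigma2\|x-z\|^2\Big\}.$$

Let $x(z)$ be the minimizer defining $\nu(z)$. The function $\nu$ is a Moreau envelope, and $\nabla\nu(z)=\sigma(z-x(z))$ is $\sigma$-Lipschitz.

Following Davis & Drusvyatskiy (2019), we call $z$ *$\varepsilon$-stationary* if $\|\nabla\nu(z)\|\le\varepsilon$. Then $z$ is within $\varepsilon/\sigma$ of a feasible point at which $F+\mathcal I_{\{Ax=b\}}$ has a subgradient of norm at most $\varepsilon$.

Our standing error bound is that, for some $\kappa\ge1/a$,

$$\|x(z,p)-x(z)\|\le\kappa\|Ax(z,p)-b\|\qquad\text{for all }z\in\mathbb X,\ p\in\mathbb R^n.\tag{EB}$$

The source paper's hypotheses imply (EB). Its Lemma 3.2 covers small residuals, and compactness covers the others after enlarging $\kappa$. Its penalty term only reparametrizes $p$.

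### 2.2 The Method

**Algorithm 1 (N-RPDC, Euclidean version).** Choose $x^0=z^0\in\mathbb X$ and $p^0\in\mathbb R^n$. At iteration $k$, draw $i$ uniformly and independently from $\{1,\dots,N\}$ and set

$$\begin{aligned}
p^{k+1}&=p^k+\eta(Ax^k-b),\\
s^k&=\nabla f(x^k)+\sigma(x^k-z^k)+A^\top\big(p^{k+1}+\gamma(Ax^k-b)\big),\\
x_i^{k+1}&=\operatorname{prox}_{\alpha h_i}(x_i^k-\alpha s_i^k),\\
z_i^{k+1}&=z_i^k+\alpha\sigma(x_i^k-z_i^k).
\end{aligned}$$

The other blocks are unchanged, and only $s_i^k$ is evaluated.

For a sufficiently large constant $K$, we choose

$$\alpha=\frac1{K^3\sigma\kappa a},\qquad\gamma=\frac1{2\alpha a^2},\qquad\eta=\frac{\gamma}{4K^2N}.\tag{1}$$

**Remark 2.1 (normalized units).** Put $\Gamma=N\eta/(\alpha\sigma)$. Replace $F$ by $F/\sigma$, $(A,b)$ by $\sqrt{\Gamma/\sigma}\,(A,b)$, and $p$ by $p/\sqrt{\sigma\Gamma}$. This gives the same algorithm with $(\alpha,\gamma,\eta)$ replaced by $(\alpha\sigma,\gamma/\Gamma,\eta/\Gamma)$. In the new units,

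$$\sigma=1,\quad L=\tfrac1{16},\quad\alpha\le K^{-3},\quad\eta=\frac\alpha N,\quad\gamma=4K^2\alpha,\quad\gamma a^2=\frac1{2\alpha},\quad\kappa=\frac{\sqrt8}{K^2}.\tag{2}$$

Thus $x$, $z$ and $p$ all have mean step size $\eta$. Earlier analyses require $p$ to move more slowly than $x$, and $z$ more slowly than $p$.

## 3 Error Bound and Lyapunov Function

### 3.1 A Global Error Bound

Let $\chi(A)$ be the maximum of $1/\sigma_{\min}(A_I)$ over nonempty sets $I$ of linearly independent columns. This condition number is familiar from weighted least squares (Stewart, 1989). Call (P) *coordinate-separable* if $h$ is a sum of functions of single coordinates. This places no restriction on $f$ or on the block sizes.

**Proposition 3.1 (separability implies the error bound).** *Every coordinate-separable instance satisfies (EB) with $\kappa=2\chi(A)$.*

No polyhedrality, compactness or constraint qualification is needed. The proof uses a sign-compatible decomposition, as in proximity theory for separable convex programs (Hochbaum & Shanthikumar, 1990). In Applications 1 and 2 with $N=d$, we have $\chi(A)=a=1$.

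### 3.2 The Lyapunov Function and One-Step Analysis

This subsection uses the units (2). Write $w=(x,p)$, $r=Ax-b$, and

$$\mathcal L^+(x,y,p)=\mathcal L(x,p)+\tfrac12\|x-y\|^2+\tfrac\gamma2\|r\|^2.$$

For $v=(y,u)$, define

$$\psi(v)=\min_x\Big\{\mathcal L(x,u)+\tfrac12\|x-y\|^2+\tfrac12\|Ax-b\|^2\Big\}.$$

Let $\bar x(v)$ be the minimizer, and put $\bar r=A\bar x-b$ and $\bar p=u+\bar r$. The map $J(v)=(\bar x,\bar p)$ is one step of the proximal method of multipliers (Rockafellar, 1976).

Define the moving average $v^k=(y^k,u^k)$ by

$$v^0=w^0,\qquad v^{k+1}=v^k+\eta(w^k-v^{k+1}).$$

Then $y^k\in\mathbb X$, and $v^{k+1}$ is determined before the draw at iteration $k$. Set

$$G=\nu(y)-\psi(v)+\tfrac12\|w-J(v)\|^2+\tfrac\gamma4\big(\mathcal L^+(x,y,p)-\nu(y)\big)+2\|z-y\|^2+\tfrac1{400}\|\nabla\nu(y)\|^2.$$

Our Lyapunov function is $\Lambda=\nu(y)+G$. A subscript $k$ denotes the value at iteration $k$, with $\nu_k=\nu(y^k)$.

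The dual gap $\nu-\psi$ comes from Zhang & Luo (2020b). Zheng et al. (2023) also average both primal and dual variables, but do so inside their algorithm.

**Lemma 3.1 (basic estimates).** *Let $K\ge2$ and $x,y\in\mathbb X$. Then:*

(a) $\langle v-v',J(v)-J(v')\rangle\ge\frac{15}{16}\|J(v)-J(v')\|^2$ *for all $v,v'$.*

(b) $\|\nabla\nu(y)-(y-\bar x)\|\le\kappa\|\bar r\|$.

(c) $0\le\nu(y)-\psi(v)\le2G$ *and* $\|w-J(v)\|^2+\|v-J(v)\|^2+\|z-y\|^2+\gamma^2\|r\|^2\le CG$.

Let $\delta^k=\operatorname{prox}_{\alpha h}(x^k-\alpha s^k)-x^k$ be the full step. Its blockwise model decreases are

$$m_i^k=h_i(x_i^k)-h_i(x_i^k+\delta_i^k)-\langle s_i^k,\delta_i^k\rangle\ \ge\ \Big(\frac1\alpha-\frac{\rho_g}2\Big)\|\delta_i^k\|^2.\tag{3}$$

The inequality holds because $-s^k-\delta^k/\alpha\in\partial h(x^k+\delta^k)$. Put $m^k=\sum_im_i^k$ and

$$\begin{aligned}
S_k&=\|v^{k+1}-J(v^{k+1})\|^2+\|x^k-\bar x(v^{k+1})\|^2+\|z^k-y^k\|^2+\eta^{-2}\|J(v^{k+1})-J(v^k)\|^2,\\
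D_k&=\tfrac18S_k+\tfrac K2m^k+\tfrac\gamma4\|r^k\|^2.
\end{aligned}$$

**Lemma 3.2 (descent with small fluctuations).** *There is an absolute constant $K_0$ such that, for $K\ge K_0$, there are random variables $Z_k$ with $G_{k+1}\le G_k+Z_k$ and:*

(a) $\mathbb E_kZ_k+\lambda(\nu_{k+1}-\nu_k)\le-\eta D_k$ *for every $\lambda\in[1,2]$.*

(b) $|Z_k|+|\nu_{k+1}-\nu_k|\le CG_k/K$.

(c) $\mathbb E_kZ_k^2+(\nu_{k+1}-\nu_k)^2\le C\eta G_kD_k/K$.

## 4 Iteration Complexity and Convergence of N-RPDC

### 4.1 Expected Iteration Complexity

We return to the original units and put $\Delta=\sigma\Lambda_0-F^*$.

**Theorem 4.1 (iteration complexity).** *Assume (EB), and use (1) with $K\ge K_0$. Then*

$$\sum_{k\ge0}\mathbb E\|\nabla\nu(x^k)\|^2\le\frac{64N\Delta}{\alpha},\qquad\sum_{k\ge0}\mathbb E\|Ax^k-b\|^2\le\frac{Na^2\Delta}{2L}.$$

*In particular, a uniformly random $k\in\{0,\dots,t-1\}$ satisfies $\mathbb E\|\nabla\nu(x^k)\|^2\le\varepsilon^2$ once*

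$$\boxed{t\ \ge\ 1024K^3\,\frac{N\kappa aL\Delta}{\varepsilon^2}.}$$

*If $x^0$ is feasible, then $\Delta\le F(x^0)-F^*+\operatorname{dist}^2\big(0,\partial F(x^0)+A^\top p^0\big)/L$.*

**Remark 4.1 (gain from randomization).** Treating all variables as one block replaces $a$ by $\|A\|$ in the number of passes. The ratio $\|A\|/a$ can be as large as $\sqrt N$, and it equals $\sqrt d$ in both applications.

### 4.2 Almost Sure Convergence of the Whole Sequence

Suppose now that $f,g,\mathbb X$ are semialgebraic, $\mathbb X$ is compact, and $b\in\operatorname{int}A\mathbb X$. Standard results, recalled in Appendix A.5, give a finite set $\mathcal V\subset\mathbb R$ and an exponent $\beta\in(0,\frac12]$ such that

$$\operatorname{dist}(\mathcal L(w),\mathcal V)^{1-\beta}\le C_{\mathcal B}\operatorname{dist}(0,\partial\mathcal L(w))\qquad(w\in\mathcal B)\tag{4}$$

for every bounded $\mathcal B\subset\mathbb X\times\mathbb R^n$. The exponent depends only on (P). If $\partial F$ is a polyhedral multifunction, one can take $\beta=\frac12$.

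**Theorem 4.2 (sequential convergence).** *In this setting, assume (EB). There is a constant $K(\beta)$, depending only on $\beta$, such that (1) with $K\ge K(\beta)$ gives*

$$\sum_{k\ge0}\big(\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|+\|p^{k+1}-p^k\|\big)<\infty\qquad\text{almost surely}.$$

*Moreover, $(x^k,z^k,p^k)$ converges almost surely to some $(x^*,x^*,p^*)$, where $(x^*,p^*)$ is a KKT point.*

For both applications (with both labels present in the SVM), one absolute value of $K$ therefore gives Theorems 4.1 and 4.2 together.

**Remark 4.2 (why expected descent needs a new argument).** The usual Łojasiewicz proof applies a concave function to the excess of $\Lambda_k$ over its limit. Here that excess can change sign, and the odd extension of the function is neither concave nor smooth. Lemma 3.2 provides a whole interval of Lyapunov functions $\lambda\nu+G$. Averaging over $\lambda$ smooths the singularity at a scale larger than the random fluctuations.

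## 5 Lower Bounds

Consider instances with $h=0$ and $b=0$, started at zero. A *zero-respecting block method* keeps $x^k$ supported in a set $I_k$, with $I_0=\emptyset$. At iteration $k$ it chooses a block by any rule. It may then add those coordinates of the block which either

- share a row of $A$ with a coordinate in $I_k$, or
- have a nonzero partial derivative of $f$ at some point supported in $I_k$.

This class includes N-RPDC with $p^0=0$. It allows momentum, inner loops, and greedy or nonuniform block selection.

**Theorem 5.1 (optimality).** *Let $N,Q\ge1$ be integers and $L\Delta/\varepsilon^2\ge C$. There is an instance satisfying (EB) with $\kappa a\le12Q$ and*

$$F(0)-F^*+\|\nabla f(0)\|^2/L\le\Delta$$

*on which every zero-respecting block method has $\|\nabla\nu(x^k)\|>\varepsilon$ for all $k\le cNQL\Delta/\varepsilon^2$.*

The construction stretches the chain of Carmon et al. (2020) along paths, in the spirit of Sun & Hong (2019). It uses one copy per block, as Li & Grigas (2026) do in the convex case. We claim optimality only for the stated class of methods.

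**Proposition 5.1 (the auxiliary variable accelerates).** *Fix $A$ and $L$. Run Algorithm 1 with $\sigma=0$ and constants $\alpha,\eta>0$, $\gamma\ge0$. Suppose $\mathbb E\|Ax^k-b\|$ is bounded for every coordinate-separable instance and every starting point. Then*

$$\alpha\le\frac{2}{L\chi(A)^2a^2}.$$

**Remark 5.1 (resulting iteration count).** Append a zero column to $A$, which changes neither $\chi(A)$ nor $a$. Let $f$ depend only on that coordinate, with slope $-2\varepsilon$ on an interval of length of order $\Delta/\varepsilon$. Each visit to its block advances by $2\alpha\varepsilon$. The method with $\sigma=0$ therefore needs $\Omega(N\chi(A)^2a^2L\Delta/\varepsilon^2)$ iterations in expectation. The bound of Theorem 4.1 is smaller by a factor of order $\chi(A)a$.

## References

Anonymous. Randomized primal-dual coordinate method for large-scale linearly constrained nonsmooth nonconvex optimization. Manuscript under double-blind review.

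D. P. Bertsekas. Convexification procedures and decomposition methods for nonconvex optimization problems. *J. Optim. Theory Appl.*, 29, 1979.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17, 2007.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

E. Chouzenoux, J.-B. Fest, and A. Repetti. A Kurdyka–Łojasiewicz property for stochastic optimization algorithms in a non-convex setting. arXiv:2302.06447, 2023.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

O. Fercoq and P. Bianchi. A coordinate-descent primal-dual algorithm with large step size and possibly nonseparable functions. *SIAM J. Optim.*, 29, 2019.

X. Gao, Y. Xu, and S. Zhang. Randomized primal–dual proximal block coordinate updates. *J. Oper. Res. Soc. China*, 7, 2019.

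D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37, 1990.

L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.

M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

W. Liu, Q. Lin, and Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: Lower complexity bound and near-optimal methods. arXiv:2307.07605, 2023.

S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study*, 14, 1981.

R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1, 1976.

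G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.*, 67, 2019.

W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491, 2026.

J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv:2006.16440, 2020a.

J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30, 2020b.

T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. *NeurIPS*, 2023.

## A Appendix

The proofs follow the order of the statements. Subsections A.2–A.5 use the units (2).

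### A.1 Proof of Proposition 3.1

Put

$$\tilde h=h+\tfrac{\rho_g}2\|\cdot\|^2,\qquad\phi=f-\tfrac{\rho_g}2\|\cdot\|^2+\tfrac\sigma2\|\cdot-z\|^2.$$

Then $\tilde h$ is convex and separable, while $\phi$ is $15L$-strongly convex with $17L$-Lipschitz gradient. Let $x'=x(z,p)$, $x''=x(z)$ and $e=x'-x''$.

Fix a closed orthant containing $e$. Its intersection with $\{t:At=Ae\}$ is a pointed polyhedron. Hence $e=t+t'$, where $t$ is a convex combination of vertices and $t'\in\ker A$ lies in the same orthant. Each vertex is supported on independent columns, so $\|t\|\le\chi(A)\|Ae\|$.

Each $t'_j$ lies between $0$ and $e_j$. Convexity in each coordinate gives

$$\tilde h(x''+t')+\tilde h(x'-t')\le\tilde h(x'')+\tilde h(x').$$

Both $x'$ and $x''$ minimize $\tilde h+\phi$ on their translates of $\ker A$. Therefore

$$\tilde h(x''+t')-\tilde h(x'')+\langle\nabla\phi(x''),t'\rangle\ge0,\qquad\tilde h(x'-t')-\tilde h(x')-\langle\nabla\phi(x'),t'\rangle\ge0.$$

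Together these inequalities give $\langle\nabla\phi(x')-\nabla\phi(x''),t'\rangle\le0$. It follows that

$$15L\|e\|^2\le\langle\nabla\phi(x')-\nabla\phi(x''),t\rangle\le17L\chi(A)\|e\|\|Ae\|.$$

Since $Ae=Ax'-b$, this proves (EB). Considering one nonzero column shows that $\chi(A)\ge1/a$. ∎

### A.2 Proof of Lemma 3.1

Optimality of $\bar x$ is equivalent to

$$v-J(v)\in\big(\partial F(\bar x)+A^\top\bar p\big)\times\{b-A\bar x\}.\tag{5}$$

Subtract (5) at $v$ and $v'$, and pair with $J(v)-J(v')$. The bilinear terms cancel, and $\frac1{16}$-weak convexity gives (a). Inclusion (5) also gives $\bar x=x(y,\bar p)$, so (b) is (EB).

Since $\bar x=x(y,\bar p)$, every $x'$ satisfies

$$\mathcal L(x',\bar p)+\tfrac12\|x'-y\|^2\ge\psi(v)+\tfrac12\|\bar r\|^2.$$

Taking $x'=x(y)$ gives $\nu-\psi\ge\frac12\|\bar r\|^2$. Taking $x'=x$ gives

$$\mathcal L^+-\psi\ge\langle p-\bar p,r\rangle+\tfrac\gamma2\|r\|^2\ge\tfrac\gamma4\|r\|^2-\tfrac1\gamma\|p-\bar p\|^2.$$

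As $\gamma\le2$, we obtain

$$G\ge\tfrac12(\nu-\psi)+\tfrac14\|w-J(v)\|^2+\tfrac{\gamma^2}{16}\|r\|^2+2\|z-y\|^2+\tfrac1{400}\|\nabla\nu(y)\|^2.$$

Part (c) follows from this, (b), and $v-J(v)=(y-\bar x,-\bar r)$. ∎

### A.3 Proof of Lemma 3.2

Drop the index $k$, and mark the next iterate by $+$. In this proof, bars refer to $\bar w=(\bar x,\bar p)=J(v^+)$. Put

$$R=y^+-\bar x,\quad\xi=x-\bar x,\quad e=z-y,\quad\hat e=z-y^+,\quad j=\frac{J(v^+)-J(v)}\eta.$$

Then

$$S=\|R\|^2+\|\bar r\|^2+\|\xi\|^2+\|e\|^2+\|j\|^2,$$

$$y^+-y=\eta(\xi-R),\qquad u^+-u=\eta(p-\bar p+\bar r).$$

In particular, $\hat e=e+O(\eta\sqrt S)$ and $x-z=O(\sqrt S)$.

By Lemma 3.1(a), $\|j\|\le\frac{16}{15}\|w-v\|$. By Lemma 3.1(c), both $v^+-v$ and $J(v^+)-J(v)$ are therefore $O(\eta\sqrt G)$. The same lemma now gives

$$S\le CG.\tag{6}$$

**Step 1: The motion of the average.** Smoothness of $\nu$ and Lemma 3.1(b) give

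$$\nu^+-\nu=\eta\langle R,\xi-R\rangle+O(\eta S/K).\tag{7}$$

Using $\bar x$ as a trial point for $\psi(v)$ gives

$$\psi(v)-\psi(v^+)\le-\langle\bar r,u^+-u\rangle-\langle R,y^+-y\rangle+\tfrac12\|y^+-y\|^2.$$

Since $\gamma\le4/K$, the change in $\nu-\psi-\frac\gamma4\nu$ is at most

$$-\eta\langle\bar r,p-\bar p\rangle-\eta\|\bar r\|^2+O(\eta S/K).\tag{8}$$

Next, $\eta(w-\bar w)=(v^+-v)+\eta(v^+-\bar w)$. Lemma 3.1(a) and Young's inequality give

$$\begin{aligned}
\tfrac12\|w-\bar w\|^2-\tfrac12\|w-J(v)\|^2
&\le-\eta\langle w-\bar w,j\rangle\\
&\le\eta\Big(\|v^+-\bar w\|\|j\|-\tfrac{15}{16}\|j\|^2\Big)\\
&\le\eta\Big(\tfrac13\|R\|^2+\tfrac13\|\bar r\|^2-\tfrac3{16}\|j\|^2\Big).
\end{aligned}\tag{9}$$

Finally, $\|\nabla\nu(y^+)\|\le\sqrt{2S}$ and $\|y^+-y\|\le\eta\sqrt{2S}$. The last term of $G$ thus increases by at most $\eta S/100$.

**Step 2: The primal-dual update.** This step adapts the convex estimate of Gao et al. (2019). If block $i$ is drawn, put $B_i=\langle\xi_i,\delta_i\rangle+\frac12\|\delta_i\|^2$. Then

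$$\tfrac12\|w^+-\bar w\|^2-\tfrac12\|w-\bar w\|^2=B_i+\eta\langle p-\bar p,r\rangle+\tfrac{\eta^2}2\|r\|^2.$$

Let $q=p+(\gamma+\eta)r$ and $\bar s=\nabla f(\bar x)+\bar x-y^++A^\top\bar p$. The subgradients $-s-\delta/\alpha\in\partial h(x+\delta)$ and $-\bar s\in\partial h(\bar x)$ give

$$\begin{aligned}
h(\bar x)&\ge h(x+\delta)+\langle s+\delta/\alpha,\xi+\delta\rangle-\tfrac{\rho_g}2\|\xi+\delta\|^2,\\
h(x)&\ge h(\bar x)-\langle\bar s,\xi\rangle-\tfrac{\rho_g}2\|\xi\|^2.
\end{aligned}$$

Add these inequalities. Use $\rho_g\le1/(2\alpha)$, $L_f+\frac32\rho_g\le\frac3{32}$, and

$$s-\bar s=\nabla f(x)-\nabla f(\bar x)+\xi-\hat e+A^\top(q-\bar p).$$

Since $\eta=\alpha/N$, the result is

$$\mathbb E_kB_i\le\eta\Big(m-\tfrac{29}{32}\|\xi\|^2+\langle\hat e,\xi\rangle-\langle q-\bar p,r-\bar r\rangle\Big).$$

Applying $\langle r,\bar r\rangle\le\frac12\|r\|^2+\frac12\|\bar r\|^2$, we conclude that

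$$\begin{aligned}
\tfrac12\|w^+-\bar w\|^2-\tfrac12\|w-\bar w\|^2\le{}&B_i-\mathbb E_kB_i+O(\eta S/K)\\
&+\eta\Big(m-\tfrac{29}{32}\|\xi\|^2+\langle e,\xi\rangle+\langle p-\bar p,\bar r\rangle-\tfrac\gamma2\|r\|^2\Big).
\end{aligned}\tag{10}$$

The terms $\langle p-\bar p,\bar r\rangle$ in (8) and (10) cancel exactly.

**Step 3: The augmented Lagrangian.** Replacing $y$ by $y^+$ does not increase $\mathcal L^+$. Replacing $p$ by $p^+$ adds $\eta\|r\|^2$.

The smooth part of $\mathcal L^+(\cdot,y^+,p^+)$ has gradient $s+\hat e$ at $x$. Its block Lipschitz constants are at most $2+1/(2\alpha)$. Hence the primal update adds at most

$$-m_i+\langle\hat e_i,\delta_i\rangle+\Big(1+\frac1{4\alpha}\Big)\|\delta_i\|^2\le-\tfrac12m_i+2\alpha\|\hat e_i\|^2.$$

Here we used (3) and $\langle\hat e_i,\delta_i\rangle\le2\alpha\|\hat e_i\|^2+\|\delta_i\|^2/(8\alpha)$. Thus $\frac\gamma4\mathcal L^+$ increases by at most

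$$\tfrac{\eta\gamma}4\|r\|^2-\tfrac12K^2\alpha m_i+\tfrac{\gamma\alpha}2\|\hat e_i\|^2.\tag{11}$$

**Step 4: The auxiliary variable.** The vector $e^+$ is obtained by adding $\alpha(x-z)_i$ to block $i$ of $\hat e$. Its conditional mean is $e-\eta\hat e$, and its conditional variance is at most $\alpha\eta\|x-z\|^2$. Define

$$Y_i=2\big(\|e^+\|^2-\|e\|^2\big)+\tfrac{\gamma\alpha}2\|\hat e_i\|^2.$$

Expanding the square gives

$$\mathbb E_kY_i\le-4\eta\|e\|^2+O(\eta S/K),\qquad|Y_i|\le C\alpha S,\qquad\mathbb E_k|Y_i|\le C\eta S.\tag{12}$$

**Step 5: Descent.** Summing the preceding estimates gives, for every $i$,

$$G^+-G\le\eta\Big(W+m-\tfrac\gamma4\|r\|^2\Big)+B_i-\mathbb E_kB_i+Y_i-\tfrac12K^2\alpha m_i,\tag{13}$$

where

$$W=\tfrac13\|R\|^2-\tfrac23\|\bar r\|^2-\tfrac3{16}\|j\|^2-\tfrac{29}{32}\|\xi\|^2+\langle e,\xi\rangle+\Big(\frac1{100}+\frac CK\Big)S.$$

Define $Z$ as the right side of (13) with $\frac12K^2$ replaced by $K$. Then $G^+\le G+Z$. For $\lambda\in[1,2]$,

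$$\lambda\langle R,\xi-R\rangle\le\tfrac23\|\xi\|^2-\tfrac12\|R\|^2,\qquad\langle e,\xi\rangle\le3\|e\|^2+\tfrac1{12}\|\xi\|^2.$$

Together with (7) and (12), these imply

$$\mathbb E_kZ+\lambda(\nu^+-\nu)\le-\eta\Big[\Big(\frac5{32}-\frac1{100}-\frac CK\Big)S+(K-1)m+\frac\gamma4\|r\|^2\Big].$$

This proves (a) for large $K$.

**Step 6: Fluctuations.** Let $\mu=\alpha\max_im_i$. By (3), $\|\delta_i\|^2\le2\alpha m_i$. Hence $|B_i|\le\sqrt{2S\mu}+\mu$, and also $\eta m\le\mu$.

Apply (13) to a maximizing block. Since $G^+\ge0$, (6) gives $\frac12K^2\mu\le C(G+\mu)$. Therefore

$$\mu\le CG/K^2.$$

It follows that $|B_i|\le CG/K$ and

$$\mathbb E_kB_i^2\le CG\,\mathbb E_k\|\delta_i\|^2\le CG\eta m\le C\eta GD/K.$$

The remaining quantities are $\eta W$, $\eta m$, $\eta\gamma\|r\|^2$, $Y_i$, $K\alpha m_i$ and $\nu^+-\nu$. Each has absolute value at most $CG/K$, by (6), (7), (12), Lemma 3.1(c) and the bound on $\mu$. Each also has expected absolute value at most $C\eta D$. Multiplying these two bounds controls its second moment. This proves (b) and (c). ∎

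### A.4 Proof of Theorem 4.1

We have $\Lambda_k\ge\nu_k\ge F^*$. Lemma 3.2(a) with $\lambda=1$ therefore gives

$$\sum_k\mathbb ED_k\le(\Lambda_0-F^*)/\eta.$$

Moreover,

$$\|\nabla\nu(x^k)\|\le\|\nabla\nu(y^{k+1})\|+\|x^k-y^{k+1}\|\le2\sqrt{2S_k}.$$

Thus $\|\nabla\nu(x^k)\|^2\le64D_k$ and $\gamma\|r^k\|^2\le4D_k$. Undoing the normalization gives both sums.

Now let $x^0$ be feasible, and take $\zeta\in\partial F(x^0)+A^\top p^0$. Then $\nu_0\le F(x^0)=\mathcal L^+(x^0,x^0,p^0)$. Weak convexity gives $\psi(w^0)\ge F(x^0)-\frac8{15}\|\zeta\|^2$.

By (5), $J(w^0+(\zeta,0))=w^0$. Lemma 3.1 then gives $\|w^0-J(w^0)\|\le\frac{16}{15}\|\zeta\|$ and $\|\nabla\nu(x^0)\|\le2\|\zeta\|$. Hence $\Lambda_0\le F(x^0)+2\|\zeta\|^2$, which implies the bound on $\Delta$. ∎

### A.5 Proof of Theorem 4.2

**Step 0: Inequality (4).** Compactness and $b\in\operatorname{int}A\mathbb X$ imply that the problems defining $x(y)$, for $y\in\mathbb X$, have multipliers and that these are uniformly bounded. In particular, the KKT set is nonempty and compact.

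The function $\mathcal L$ is semialgebraic and continuous on its closed domain. By Bolte et al. (2007, Theorem 3.1), each KKT point $w^*$ has a neighborhood on which

$$|\mathcal L(w)-\mathcal L(w^*)|^{\vartheta}\le C_{w^*}\operatorname{dist}(0,\partial\mathcal L(w))$$

for some $\vartheta<1$. Cover the KKT set by finitely many such neighborhoods. On bounded sets outside them, subgradients stay away from zero because $\partial\mathcal L$ has closed graph. This proves (4).

Since $\mathcal L$ is jointly weakly convex, subgradients $\zeta,\zeta'$ at $w,w'$ satisfy

$$|\mathcal L(w)-\mathcal L(w')|\le(\|\zeta\|+\|\zeta'\|)\|w-w'\|+(L+\|A\|)\|w-w'\|^2.\tag{14}$$

If $\partial F$ is polyhedral, Robinson (1981) shows that the distance to the KKT set is at most a constant times $\operatorname{dist}(0,\partial\mathcal L(w))$ whenever the latter is small. Then (14) gives $\beta=\frac12$.

**Step 1: A supermartingale for each level.** Let $\varphi(t)=\operatorname{sign}(t)|t|^\beta$. Fix a smooth probability density $\omega$ supported in $[1,2]$, and define

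$$H(t,G)=\int\varphi(\lambda t+G)\,\omega(\lambda)\,d\lambda.$$

This function is smooth away from the origin. For $t\ne0$, substitute $\lambda t+G$ as the integration variable. Near a point with $t=0$ and $G\ne0$, the integrand is already smooth.

It is also increasing in $G$ and positively homogeneous of degree $\beta$. With $\varrho=|t|+|G|$, we have

$$\nabla H=\int\varphi'(\lambda t+G)(\lambda,1)\,\omega(\lambda)\,d\lambda=\pi\cdot(\bar\lambda,1),\qquad\|\nabla^2H\|\le C_\beta\varrho^{\beta-2},$$

where $\bar\lambda\in[1,2]$ and $\pi\ge\beta(2\varrho)^{\beta-1}$.

Fix $\ell\in\mathcal V$, and put $H_k=H(\nu_k-\ell,G_k)$ and $\varrho_{k,\ell}=|\nu_k-\ell|+G_k$. Monotonicity gives $H_{k+1}\le H(\nu_{k+1}-\ell,G_k+Z_k)$.

By Lemma 3.2(b), this increment has size at most $\varrho_{k,\ell}/2$. Taylor's formula and parts (a) and (c) give

$$\mathbb E_kH_{k+1}\le H_k-\Big(\beta2^{\beta-1}-\frac{C'_\beta}K\Big)\eta D_k\varrho_{k,\ell}^{\beta-1}.$$

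If $\varrho_{k,\ell}=0$, the increment and $D_k$ both vanish, and we read the last term as zero.

Choose $K(\beta)\ge K_0$ so that the bracket is positive. Since $\nu_k\ge F^*$ and $G_k\ge0$, the sequence $H_k$ has a deterministic lower bound. Summing expectations yields

$$\sum_{\ell\in\mathcal V}\sum_kD_k\varrho_{k,\ell}^{\beta-1}<\infty\qquad\text{almost surely}.\tag{15}$$

**Step 2: Boundedness.** The nonnegative supermartingale $\Lambda_k-F^*$ is almost surely bounded, and so is $G_k$. Also, $D_k\to0$ almost surely by A.4.

Choose $c_0>0$ so that $A\mathbb X$ contains the ball of radius $c_0$ about $b$. A trial point with $Ax-b=-c_0u/\|u\|$ shows that $\psi(y,u)\to-\infty$ as $\|u\|\to\infty$, uniformly for $y\in\mathbb X$. Lemma 3.1(c) now bounds $v^k$, $w^k$, $z^k$ and $J(v^k)$.

**Step 3: Finite length.** Fix a trajectory with these properties and (15). From here on, constants may depend on the trajectory and the parameters.

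The identity $u=\bar p-(A\bar x-b)$ makes $u$ an affine function of $J(v)$. In the notation of A.3, this gives

$$\|p-u^+\|=\|u^+-u\|/\eta\le(1+\|A\|)\|j\|.$$

Consequently $w$, $v$, $J(v)$ and $(x+\delta,q)$ are within $O(\sqrt D)$ of one another. Also, $z-y$ and $\nabla\nu(y)$ are $O(\sqrt D)$.

At $J(v)$ and $(x+\delta,q)$, the Lagrangian has subgradients of size $O(\sqrt D)$. This follows from (5) and the optimality condition for $\delta$. By (14), its values at these two points differ by $O(D)$. The definition of $m$ gives

$$\mathcal L(x,q)-\mathcal L(x+\delta,q)=m+\langle x-z,\delta\rangle+O(\|\delta\|^2)=O(D).$$

Thus both $\mathcal L^+(x,y,p)$ and $\psi(v)$ equal $\mathcal L(J(v))+O(D)$, and

$$G\le\nu(y)-\psi(v)+O(D).\tag{16}$$

Let $\hat p$ be a multiplier for $x(y)$. Then $\nu(y)=\mathcal L(x(y),\hat p)+O(D)$, and $(\nabla\nu(y),0)\in\partial\mathcal L(x(y),\hat p)$. By (4), both $\nu(y)$ and $\psi(v)$ are within $O(D^{1/(2-2\beta)})$ of $\mathcal V$. Furthermore,

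$$0\le\nu(y)-\psi(v)\le\|\hat p-u\|\,\|A\bar x(v)-b\|=O(\sqrt D).$$

For large $k$, they are therefore closest to the same $\ell_k\in\mathcal V$. With (16), this gives $\varrho_{k,\ell_k}^{1-\beta}=O(\sqrt{D_k})$. Hence (15) implies $\sum_k\sqrt{D_k}<\infty$.

Each step of the algorithm has length $O(\sqrt{D_k})$, so the trajectory has finite length. Finally, $x^k-z^k\to0$, $w^k-J(v^k)\to0$ and $v^k-J(v^k)\to0$. Passing to the limit in (5) gives the KKT conditions. ∎

### A.6 Proof of Theorem 5.1

Carmon et al. (2020, Lemmas 1 and 2) construct a smooth $U:\mathbb R^2\to\mathbb R$ with the following properties:

- $U$ and its first two derivatives are bounded in norm by an absolute constant $B\ge1$.
- $U(s,t)=0$ whenever $|s|\le\frac12$.
- With $s_0=1$, the function $f_T(s)=\sum_{j=1}^TU(s_{j-1},s_j)$ has $\|\nabla f_T(s)\|>1$ whenever $|s_T|<1$.

**Step 1: The instance.** Each block consists of $T$ paths with $3Q$ coordinates each. The rows of $A$ are the differences of consecutive coordinates within a path. Then $a\le2$. An independent column set omits a coordinate of every path, so Cauchy–Schwarz gives $\chi(A)\le3Q$. Proposition 3.1 gives $\kappa a\le12Q$.

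Let $\iota_j$ and $o_j$ be the sums over the first and last thirds of path $j$, divided by $\sqrt Q$. These functionals are orthonormal. With $o_0=1$, put

$$\hat f=\sum_{j=1}^TU(o_{j-1},\iota_j),\qquad f(x)=\frac{L\tau^2}B\sum_{i=1}^N\hat f(x_i/\tau),$$

$$\tau=\frac{3B\varepsilon}{L\sqrt N},\qquad T=\Big\lfloor\frac{L\Delta}{27B^2\varepsilon^2}\Big\rfloor.$$

The gradient of $f$ is $L$-Lipschitz, and

$$F(0)-F^*+\|\nabla f(0)\|^2/L\le3NTL\tau^2\le\Delta.$$

**Step 2: Progress.** The gradient vanishes on the middle third of every path. It reaches the last third of a path, or the next path, only after that last third has been entered. Each middle third must therefore be crossed using rows of $A$, one coordinate per visit to the block.

After fewer than $NQ(T-1)/2$ iterations, the last path is still zero in at least $N/2$ blocks.

**Step 3: Stationarity.** Let $\hat x=x(x^k)$, and consider such a block $i$. On feasible vectors, $o_j=\iota_j=:s_j$, the function $\hat f$ equals $f_T(s)$, and the squared norm equals $3\|s\|^2$.

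If $|s_T|\ge1$ at $\hat x_i/\tau$, then $\|x_i^k-\hat x_i\|\ge\tau$. Otherwise, project the optimality condition for $\hat x_i$ onto $\ker A_i$ and use $\|\nabla f_T\|>1$. In both cases,

$$\sigma\|x_i^k-\hat x_i\|\ge\frac{L\tau}{\sqrt3B}.$$

Summing over these blocks gives $\|\nabla\nu(x^k)\|^2\ge NL^2\tau^2/(6B^2)>\varepsilon^2$. ∎

### A.7 Proof of Proposition 5.1

Take $g=0$ and $b=0$, and write $\chi=\chi(A)$.

First, choose a column set $I$ attaining $\chi$. Fix all other coordinates at zero, and let $f=-\frac L2\|x\|^2$. The only feasible point is zero. Along a singular pair of $A_I$ with value $1/\chi$, the mean iterates have scalar coordinates satisfying

$$p^+=p+\frac\eta\chi x,\qquad x^+=\Big(1+\frac\alpha N\Big(L-\frac\gamma{\chi^2}\Big)\Big)x-\frac\alpha{N\chi}p^+.$$

This map has determinant $1+\frac\alpha N(L-\gamma/\chi^2)$. If $\gamma<L\chi^2$, its powers grow exponentially. Bounded residuals would instead give bounded $x$ and at most linear growth of $p$. Hence $\gamma\ge L\chi^2$.

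Second, let $f=0$ and fix at zero every block except one with $\|A_i\|=a$. The plane spanned by its top singular pair is invariant under every update. On this plane, an update has determinant $1-\alpha\gamma a^2$ if block $i$ is drawn, and determinant $1$ otherwise.

If $\alpha\gamma a^2>2$, the expected norm of the product of updates grows exponentially, which gives the same contradiction. Thus $\alpha\le2/(\gamma a^2)\le2/(L\chi^2a^2)$. ∎
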